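# A Second Edge of Stability for Heavy Ball Momentum in Single-Output Two-Layer Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Regis and Chewi (2026b) model momentum methods at the edge of stability by a phase-space "rod" joining consecutive iterates. They report that the model degrades at large momentum, and suggest period doubling as a cause. We ask how far past the edge a stable rod, meaning a stable 2-cycle, can exist at all. We answer this for heavy ball on single-output two-layer linear networks with square loss.

Let $h$ be the sharpness of the flattest minimum divided by the stability threshold, and let $\kappa=(1-\beta)/(1+\beta)$. Suppose that the inputs are whitened, the width is less than the input dimension, and $\beta\ge 1/2$. Then an attracting rod exists for $1<h<1+\kappa^2$, while every fixed point and every 2-cycle is unstable for $h>1+\kappa^2$. This window is 0.28% wide at $\beta=0.9$, against 23.6% for gradient descent. To leading order as $\beta\to1$, the same threshold holds for high-dimensional Gaussian samples, with sublinear width and a fixed sample-to-dimension ratio above one. The cause is a parametric resonance with curvature at *half* the stability threshold. Rod flow misses it: at width one with whitened inputs, it predicts a stable rod for every $h>1$.

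## 1 Introduction

Full-batch training tends to raise the largest eigenvalue of the Hessian, the *sharpness*, until it meets the stability threshold of the optimizer (Cohen et al., 2021, 2022). For heavy ball with learning rate $\eta$ and momentum coefficient $\beta$, in moving-average form, the threshold is

$$S^*=\frac{2}{\eta\kappa},\qquad \kappa=\frac{1-\beta}{1+\beta}.$$

At this *edge of stability*, the iterates bounce with a period close to two. Rod flow (Regis and Chewi, 2026a,b) treats two consecutive iterates as the ends of a slowly moving rod. In experiments, its accuracy deteriorates as $\beta$ grows, and its authors raise the possibility that the iterates have passed to 4-cycles.

This prompts a question about the optimizer itself: **how far past the edge can heavy ball sustain a rod?**

On the quartic $Sw^2/2-Qw^4/4$ studied by Regis and Chewi (2026b), momentum makes no difference. The two ends of the symmetric rod have equal curvature, and Lemma 1 below shows that it is attracting for $1<S/S^*<3/2$, whatever $\beta$ is. We show that in single-output two-layer linear networks with whitened or Gaussian inputs, the range instead shrinks like $(1-\beta)^2/4$.

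### 1.1 Our Approach

Along a direction of curvature $S^*/2$, heavy ball rings with period four, and its amplitude shrinks by only a factor $\sqrt\beta$ per step. A rod whose ends have different Hessians modulates this curvature with period two. This is how a swing is pumped. The ringing grows once the relative modulation exceeds the damping, which is about $\kappa$.

A general loss need not have curvature near $S^*/2$. In a two-layer linear network, however, the symmetry between the layers makes a rod extend equally far into each. We show that this places $S^*/2$ within the range of the first layer's curvatures, for any data. If those curvatures have no large gaps, the resonance cannot be avoided.

### 1.2 Contributions

- For any smooth loss, a sufficient condition and a necessary condition for momentum to destabilize a rod, and a proof that linearized rod flow cannot detect period doubling (Section 4).
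- For single-output two-layer linear networks with whitened inputs and width below the input dimension, the exact threshold beyond which all orbits of period at most two are unstable (Section 5).
- At width one with whitened inputs, a window for Nesterov momentum that is uniform in $\beta$. In input dimension two, closed forms for the 4-cycles that meet the heavy ball rod at the threshold (Section 5).
- For the same networks, an upper bound on the threshold for any positive definite covariance. For high-dimensional Gaussian samples, a lower bound that matches it as $\beta\to1$ (Section 6).

## 2 Related Work

**Rods and their stability.** Litman (2026) characterizes the 2-cycles of gradient descent as critical points of an edge coupling. The closest work to ours is Regis (2026), which extends the coupling to momentum. That paper derives the characteristic equation in Lemma 1 and uses an inertia argument to detect multipliers above $+1$. It notes that the determinant of the coupling's Hessian does not detect transitions to higher periods. Lemma 10 adapts its argument to negative multipliers. Regis and Chewi (2026c) derive revised rod flows from the coupling. Our statements about rod flow concern the equations of Regis and Chewi (2026b).

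**Linear networks beyond the edge.** Chen and Bruna (2023) and Ghosh et al. (2025) study 2-cycles of gradient descent in factorized models. Hofmann (2026) gives an account of the balanced scalar orbit, its multiplier $9-2(1+h)^2$, and its window $1<h<\sqrt5-1$. Moon (2026) proves convergence to this orbit in rank-one factorization. These results concern $\beta=0$. To our knowledge, the dependence of the window on momentum has not been determined.

**Resonance.** Banman et al. (2022) show that oscillating covariate shift can drive momentum into parametric resonance. Here the data are fixed, and the optimizer supplies the forcing. Resonance at a sum of two frequencies is classical in Krein's theory of periodic Hamiltonian systems (Yakubovich and Starzhinskii, 1975). The ellipse in Lemma 1 is familiar from successive over-relaxation (Young, 1971).

## 3 Stationary Rods of Heavy Ball Momentum

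The heavy ball updates are

$$m_{t+1}=\beta m_t+(1-\beta)\nabla L(w_t),\qquad w_{t+1}=w_t-\eta m_{t+1},$$

with $L\in C^2(\mathbb R^d)$ and $\beta\in[0,1)$. Eliminating $m$ gives

$$\frac{w_{t+1}+\beta w_{t-1}}{1+\beta}=w_t-\alpha\nabla L(w_t),\qquad \alpha=\eta\kappa=\frac2{S^*}.\tag{1}$$

A *stationary rod*, or simply a rod, is a 2-cycle $w_+\ne w_-$ of (1). Equivalently,

$$\alpha\nabla L(w_\pm)=\pm(w_+-w_-).\tag{2}$$

At fixed $S^*$, the set of rods therefore does not depend on $\beta$.

The *multipliers* of a rod or a fixed point are the eigenvalues of the Jacobian of the two-step map. The orbit is *unstable* if some multiplier has modulus greater than one. A rod is *attracting* if every trajectory that starts close enough to it stays close and converges to a rod. This definition allows for continuous families of rods.

Write $H_\pm=\nabla^2L(w_\pm)$ and $G_\pm=I-\alpha H_\pm$.

**Lemma 1.** *The multipliers are the roots $\Lambda$ of*

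$$(\Lambda+\beta)^2=(1+\beta)^2\mu\Lambda,$$

*where $\mu=\xi^2$ ranges over the eigenvalues of $G_+G_-$. Both roots lie strictly inside the unit circle if*

$$(\operatorname{Re}\xi)^2+(\operatorname{Im}\xi)^2/\kappa^2<1,\tag{3}$$

*and one lies strictly outside if the left side exceeds one. For real $\mu$, condition (3) reads $-\kappa^2<\mu<1$, and $\mu<-\kappa^2$ gives a multiplier below $-1$.*

Proofs for this section and the next are in Appendix A.

## 4 Resonance for General Losses

### 4.1 The Half Threshold

Let $\lambda_1\le\dots\le\lambda_d$ denote ordered eigenvalues, and let $\bar H=(H_++H_-)/2$.

**Theorem 2.** *Consider a rod of any $C^2$ loss.*

*(a) The rod has a real multiplier below $-1$ if, for some $j$,*

$$\Big(1-\frac{\lambda_j(H_+)}{S^*/2}\Big)\Big(1-\frac{\lambda_j(H_-)}{S^*/2}\Big)<-\kappa^2 .$$

*(b) Suppose that the rod is unstable for heavy ball, but not for gradient descent with the same $S^*$. Then there are $i,j$, possibly equal, such that*

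$$|\lambda_i(\bar H)+\lambda_j(\bar H)-S^*|\le\|H_+-H_-\|.$$

Neither part requires the rod to be short or the Hessians to commute. By (a), a rod is unstable if an eigenvalue lies below $(1-\kappa)S^*/2$ at one end and above $(1+\kappa)S^*/2$ at the other. By (b), momentum can break a rod only through a resonance between two eigenvalues whose sum is near $S^*$.

### 4.2 What Rod Flow Sees

Write the update of $z=(w,m)$ as $z\mapsto z+\Phi(z)$. Phase-space rod flow is

$$\dot{\bar z}=\tfrac12(\Phi_++\Phi_-),\qquad \dot\Sigma=\tfrac14\big(\Phi_+\Phi_+^\top+\Phi_-\Phi_-^\top\big)-2\Sigma .$$

Here $\Phi_\pm=\Phi(\bar z\pm\Delta)$, and $\Delta\Delta^\top$ is the top eigencomponent of $\Sigma$. Every stationary rod gives an equilibrium.

**Proposition 3.** *At this equilibrium, the eigenvalues of linearized rod flow are $-2$ and $-1\pm\sqrt\Lambda$, where $\Lambda$ ranges over the multipliers.*

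A negative multiplier, however large, thus appears in rod flow as a mode that decays at unit rate.

## 5 Resonance in Two-Layer Networks

### 5.1 Setup

Consider the network $x\mapsto u^\top Vx$, with $u\in\mathbb R^k$ and $V\in\mathbb R^{k\times n}$. Up to a constant, its square loss is

$$L(u,V)=\tfrac12(V^\top u-b)^\top C\,(V^\top u-b),\tag{4}$$

where $C\succ0$ is the input covariance and $b\neq0$ is the least-squares solution. Let $S$ be the infimum of the sharpness over the global minima, and set

$$h=S/S^*.$$

For $h>1$ every fixed point is unstable (Appendix B.2). Replacing $(u,V,b)$ by $(\sqrt\alpha\,u,\sqrt\alpha\,V,\alpha b)$ leaves $h$ and the multipliers unchanged. Unless stated otherwise, we therefore take $\alpha=1$ and $S^*=2$.

**Lemma 4.** *Consider a rod of (4) that is not unstable. After an orthogonal change of basis in the hidden layer, and possibly exchanging its ends, it has the following form. There are a unit vector $\omega$ and a number $\phi>0$ such that, with*

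$$p=\omega^\top C^{-1}\omega,\qquad\Gamma=pC,\qquad a_\pm=\sqrt p\,e^{\pm\phi/2},\qquad\epsilon=2\cosh\phi-2,$$

*we have*

$$Cb=(2+\epsilon-\Gamma)\omega,\qquad u_\pm=a_\pm e_1,\qquad v_\pm=(a_++a_-)\Gamma^{-1}\omega-a_\mp\omega .\tag{5}$$

*Here $v_\pm$ is the first row of $V_\pm$. The other rows are orthogonal to $\omega$ and agree at the two ends. Conversely, every such configuration is a rod.*

We call the rod *principal* if the other rows vanish.

The Hessian block of the first row is $e^{\pm\phi}\Gamma$, and $\omega^\top\Gamma^{-1}\omega=1$. So the half threshold $S^*/2=1$ is a weighted harmonic mean of the eigenvalues of $\Gamma$. This identity forces the resonance.

### 5.2 Whitened Inputs

If $C=I$, then $\Gamma=I$ and $h=1+\epsilon$. An input direction orthogonal to $b$ has curvatures $e^{\pm\phi}$ at the two ends of the principal rod. It contributes

$$\mu=(1-e^{\phi})(1-e^{-\phi})=1-h.$$

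**Theorem 5.** *Let $C=I$ and $k<n$. Define*

$$h_\beta=\min\Big\{1+\kappa^2,\ \sqrt{(9+\kappa^2)/2}-1\Big\},$$

*which equals $1+\kappa^2$ when $\beta\ge1/2$. If $1<h<h_\beta$, the principal rod is attracting. If $h>h_\beta$, every fixed point and every rod is unstable.*

| $\beta$ | 0 | 0.5 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $h_\beta-1$ | 23.6% | 11.1% | 1.23% | 0.28% | 0.0025% |

The second statement has a global consequence. For a $C^1$ map with everywhere invertible Jacobian, the points whose orbits converge to unstable fixed points form a null set (Lee et al., 2019). This applies to the two-step map when $\beta>0$. Hence, for $\beta>0$, $h>h_\beta$ and almost every $(w_0,m_0)$, heavy ball converges neither to a point nor to a 2-cycle.

The threshold for the principal rod also holds for one ReLU neuron. For standard Gaussian $x$, the formula of Cho and Saul (2009) gives

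$$\mathbb E\big(u\,(v^\top x)_+-(b^\top x)_+\big)^2=\tfrac12\|uv-b\|^2-\tfrac1\pi u\|v\|\|b\|(\sin\psi-\psi\cos\psi),$$

where $\psi$ is the angle between $v$ and $b$. Near the rod, the last term is $C^2$ and of order $\psi^3$. It changes neither the rod nor its multipliers.

### 5.3 Rod Flow, Nesterov Momentum, and Scalar Adam

**Proposition 6.** *Let $C=I$, $k=1$ and $n\ge2$. The following hold for every $\beta\in[0,1)$.*

*(a) For every $h>1$, the principal rod is an asymptotically stable equilibrium of heavy ball rod flow.*

*(b) Nesterov momentum has an attracting 2-cycle for $1<h\le1.1$, where $h$ is measured against Nesterov's threshold $2/[\eta\kappa(1+2\beta)]$.*

Scalar Adam avoids the resonance at small learning rates because its rod shortens as the damping weakens. Omit its bias correction and numerical stability constant, and use the original units. By (2), the second moment is constant along a heavy ball rod. Such a rod is therefore a 2-cycle of Scalar Adam exactly when $\|w_+-w_-\|=\eta\kappa$.

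The principal rod above has $\|w_+-w_-\|^2=S(h-1)/h$. Perturbations of $v$ orthogonal to $b$ do not change the second moment to first order. They therefore grow exactly when $h>1+\kappa^2$, that is, when $\eta^2>S/(1+\kappa^2)$. This critical learning rate does not vanish as $\beta\to1$.

### 5.4 Four-Cycles

The rod breaks by period doubling, as Regis and Chewi (2026b) suspected it might. Whether a stable 4-cycle takes over locally depends on the parameterization. We compare (4) with its tied-weight analogue

$$L(w)=\tfrac14\|ww^\top-he_1e_1^\top\|_F^2 ,\tag{6}$$

whose minima have sharpness $2h$.

**Proposition 7.** *Let $\beta\ge1/2$ and $n=2$. For (4) with $C=I$ and $k=1$, and for (6), a branch of 4-cycles leaves the rod at $h=1+\kappa^2$. Near that point:*

*(a) For (4), the 4-cycles exist only for $h<1+\kappa^2$, and they are unstable.*

*(b) For (6), the 4-cycles exist only for $h>1+\kappa^2$, and they are attracting.*

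Both branches are given in closed form in Appendix B.6. They oscillate in a direction orthogonal to the target.

## 6 Resonance for General Data

### 6.1 Arbitrary Covariance

Let $c_1\ge\dots\ge c_n>0$ be the eigenvalues of $C$. For $k<n$, we measure their gaps by

$$g=\max_{j\le n-k}\ c_j/c_{j+k}.$$

**Theorem 8.** *Let $k<n$ and $t=(2g-1)(g+g^{-1}+g\kappa^2)$. If $h>\frac t2\sqrt{t-1}$, then every fixed point and every rod of (4) is unstable.*

The bound depends on the data only through $g$. As $g\to1$, it tends to

$$(1+\kappa^2/2)\sqrt{1+\kappa^2}\ \le\ 1+\kappa^2+\kappa^4/8 .\tag{7}$$

The almost-everywhere consequence stated after Theorem 5 applies here too.

### 6.2 Gaussian Samples

**Theorem 9.** *Let $C=\frac1N\sum_{i\le N}x_ix_i^\top$, where the $x_i\in\mathbb R^n$ are independent standard Gaussian vectors, and let $b$ be a deterministic unit vector. Suppose that $N/n\to\varrho\in(1,\infty)$ and $1\le k=o(n)$.*

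*For each $\theta\in(0,1)$ there is $\epsilon_0=\epsilon_0(\theta,\varrho)>0$ with the following property. For each $\theta'>0$, with probability tending to one, both statements below hold for all $\eta$ and $\beta$.*

*(a) If $0<h-1\le\min\{\epsilon_0,(1-\theta)\kappa^2\}$, there is an attracting rod.*

*(b) If $h-1>\kappa^2+\kappa^4/8+\theta'$, every fixed point and every rod is unstable.*

Letting $n\to\infty$ and then $\beta\to1$, the window has width $(1+o(1))\kappa^2$ for every $\varrho$. For gradient descent, part (a) gives a window of fixed width. Both theorems are proved in Appendix C.

## 7 Conclusion

**Limitations.** The network results concern full-batch training, one output, and square loss. Apart from the single ReLU neuron, the networks are linear. Attraction is proved only locally, and we do not identify the long-run behavior of (4) beyond the second edge. We have not tested whether this resonance causes the errors reported by Regis and Chewi (2026b). Section 5.3 suggests that their errors for Adam have another source.

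**Future work.** With several outputs, a rod can involve several neurons, and Lemma 4 needs a replacement. Theorem 2 applies to smooth networks of any architecture, and it suggests measuring the Hessian spectrum near $S^*/2$ at consecutive iterates.

## Appendix A: Resonance for General Losses

### A.1 Proof of Lemma 1

In the coordinates $(w_t,w_{t-1})$, the one-step Jacobians are

$$M_\pm=\begin{pmatrix}(1+\beta)G_\pm&-\beta I\\ I&0\end{pmatrix}.$$

A block determinant gives

$$\det(\Lambda-M_+M_-)=\det\big((\Lambda+\beta)^2-(1+\beta)^2\Lambda\,G_+G_-\big).$$

The roots belonging to $\mu=\xi^2$ are $\Lambda=\zeta^2$, where $\zeta^2-(1+\beta)\xi\zeta+\beta=0$. The case $\beta=0$ is immediate.

For $\beta>0$, let the larger root $\zeta$ have modulus $R\ge\sqrt\beta$. Then $\xi=(\zeta+\beta/\zeta)/(1+\beta)$ lies on the ellipse with semi-axes $(R\pm\beta/R)/(1+\beta)$. These ellipses are strictly nested, and $R=1$ gives the semi-axes $1$ and $\kappa$. This proves the criterion (3).

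At $\Lambda=-1$, the quadratic $(\Lambda+\beta)^2-(1+\beta)^2\mu\Lambda$ equals $(1+\beta)^2(\kappa^2+\mu)$. If this is negative, there is a root below $-1$. ∎

### A.2 Proof of Theorem 2

For $\tau>0$, define the symmetric matrices

$$Q^\pm_\tau=\begin{pmatrix}G_-&\tau I\\ \tau I&\pm G_+\end{pmatrix}.$$

**Lemma 10.** *If $Q^\pm_\tau$ is definite on a subspace of dimension $d+1$, then $G_+G_-$ has a real eigenvalue $\mu$ with $\pm\mu>\tau^2$.*

*Proof.* For large $\tau'$, the matrix $Q^\pm_{\tau'}$ has exactly $d$ eigenvalues of each sign. By continuity, it is singular for some $\tau'>\tau$. A null vector $(x,y)$ satisfies $G_-x=-\tau'y$ and $\pm G_+y=-\tau'x$. Hence $x\ne0$ and $G_+G_-x=\pm\tau'^2x$. ∎

**Part (a).** Put $f_\pm=1-\alpha\lambda_j(H_\pm)$, and label the ends so that $f_->0>f_+$. We have $G_-\succeq f_-$ on a subspace of dimension $j$, and $-G_+\succeq|f_+|$ on a subspace of dimension $d-j+1$. On the product of these subspaces, the form $Q^-_\kappa$ is at least

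$$f_-\|x\|^2+|f_+|\,\|y\|^2-2\kappa\|x\|\|y\|.$$

This is positive definite because $f_-|f_+|>\kappa^2$. Now apply Lemmas 10 and 1.

**Part (b).** The numbers $\xi$ are the eigenvalues of $\left(\begin{smallmatrix}0&G_-\\G_+&0\end{smallmatrix}\right)$. In sum and difference coordinates, this matrix becomes

$$\mathcal G=\begin{pmatrix}I-\alpha\bar H&-\alpha\tilde H\\ \alpha\tilde H&\alpha\bar H-I\end{pmatrix},\qquad \tilde H=\tfrac12(H_+-H_-).\tag{8}$$

Let $(x,y)$ be an eigenvector. Pairing the two rows with $x$ and $y$ respectively gives

$$\operatorname{Im}\xi\,\|x\|^2=\operatorname{Im}\xi\,\|y\|^2=-\alpha\operatorname{Im}(x^*\tilde Hy).\tag{9}$$

By hypothesis, some $\xi$ lies in the closed unit disc but outside the ellipse, so it is not real. By (9), we may take $\|x\|=\|y\|=1$. The rows of (8) then show that $\xi$ is within $\alpha\|\tilde H\|$ of some $1-\alpha\lambda_i(\bar H)$, and also of some $\alpha\lambda_j(\bar H)-1$. The triangle inequality finishes the proof. ∎

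### A.3 Proof of Proposition 3

At the equilibrium, $\Sigma=\Delta\Delta^\top$ and $\Phi_\pm=\mp2\Delta$. Following Regis and Chewi (2026b), split a perturbation of $\Sigma$ as

$$y\Delta^\top+\Delta y^\top+\Sigma_\perp,\qquad \Sigma_\perp\Delta=0.$$

To first order, this changes $\Delta$ by $y$. Let $x$ perturb $\bar z$, and let $J_\pm=D\Phi(\bar z\pm\Delta)$. Then $\dot\Sigma_\perp=-2\Sigma_\perp$, and

$$\dot x=\tfrac12J_+(x+y)+\tfrac12J_-(x-y),\qquad \dot y=-\tfrac12J_+(x+y)+\tfrac12J_-(x-y)-2y.$$

In terms of $x_\pm=x\pm y$, this reads $\dot x_\pm=(I+J_\mp)x_\mp-x_\pm$. The matrices $I+J_\pm$ are the one-step Jacobians, so the eigenvalues are $-1\pm\sqrt\Lambda$. ∎

## Appendix B: Resonance in Two-Layer Networks

### B.1 Proof of Lemma 4

Let $r=C(V^\top u-b)$, so that $\nabla_uL=Vr$ and $\nabla_VL=ur^\top$. Write $D_u=u_+-u_-$ and $D_V=V_+-V_-$. Equation (2) becomes

$$V_\pm r_\pm=\pm D_u,\qquad u_\pm r_\pm^\top=\pm D_V.$$

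Therefore $V_\pm D_V^\top=D_uu_\pm^\top$, which is the identity behind layer balancing (Du et al., 2018). Subtracting its two versions gives $D_VD_V^\top=D_uD_u^\top$.

Both differences are thus nonzero, so $u_+$ and $u_-$ are nonzero and parallel. Choose a basis with $u_\pm=a_\pm e_1$, and put $D=a_+-a_-$. Then, for some unit vector $\omega$,

$$D_V=De_1\omega^\top,\qquad V_\pm\omega=a_\pm e_1,\qquad r_\pm=\pm\frac D{a_\pm}\,\omega.\tag{10}$$

This proves the claims about the other rows. The definition of $r$ gives

$$a_\pm v_\pm=b\pm\frac{D}{a_\pm}C^{-1}\omega.\tag{11}$$

Pair (11) with $\omega$ and subtract the two versions. We obtain

$$a_+^2-a_-^2=\frac{p\,(a_+^2-a_-^2)}{a_+a_-}.$$

So either $a_+=-a_-$ or $a_+a_-=p$.

If $a_+=-a_-$, then (10) and (11) give $r_\pm=2\omega$ and $v_\pm=a_\pm\omega$. The direction $(e_1,-e_1\omega^\top)$ leaves $r$ unchanged to first order. It is an eigenvector of both Hessians, with eigenvalue $-2$. Hence $\mu=9$, and the rod is unstable.

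If $a_+a_-=p$, we may arrange that $a_+>a_->0$. Substituting (11) into $v_+-v_-=D\omega$ gives the first equation of (5). Equation (11) then gives the last.

Conversely, (5) and the conditions on the other rows imply (10), which implies (2). ∎

### B.2 Fixed Points

At a global minimum, the nonzero Hessian eigenvalues are those of $C^{1/2}(\|u\|^2I+V^\top V)C^{1/2}$. Moreover, $V^\top V\succeq bb^\top/\|u\|^2$, with equality for $V=ub^\top/\|u\|^2$. Hence

$$S=\inf_{x>0}\lambda_{\max}\big(xC+x^{-1}C^{1/2}bb^\top C^{1/2}\big).$$

Work in an eigenbasis of $C$. For $T>c_1$ and $x^2=\sum_ic_ib_i^2/(T-c_i)$, the secular equation shows that this largest eigenvalue is $xT$. Thus

$$S^2\le\Psi(T):=T^2\sum_i\frac{c_ib_i^2}{T-c_i}.\tag{12}$$

If $b_1\ne0$, every $x>0$ arises in this way, and $S^2=\inf\Psi$. In particular, $S=2\|b\|$ when $C=I$.

Any other critical point has $u=0$ and $r\neq0$. Its Hessian form is $(\dot u,\dot V)\mapsto\|C^{1/2}V^\top\dot u\|^2+2\dot u^\top\dot Vr$, which takes negative values. So all fixed points are unstable when $h>1$.

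### B.3 The Hessians of a Principal Rod

At a principal rod, the Hessians are block diagonal over the neurons. By (5),

$$r_\pm=(1-e^{\mp\phi})\omega,\qquad a_\pm Cv_\pm=(1+e^{\pm\phi}-\Gamma)\omega.$$

The block of the first neuron has entries $v^\top Cv$, $aCv+r$ and $a^2C$. With $q=\omega^\top\Gamma\omega-1$, it equals

$$\begin{pmatrix}e^{\pm\phi}+qe^{\mp\phi}&\omega^\top(2\pm2\sinh\phi-\Gamma)\\(2\pm2\sinh\phi-\Gamma)\omega&e^{\pm\phi}\Gamma\end{pmatrix}.\tag{13}$$

Each other neuron has the block $\left(\begin{smallmatrix}0&r_\pm^\top\\r_\pm&0\end{smallmatrix}\right)$. It contributes $\mu=1$ with multiplicity $n$, and $\mu=(2-e^{\phi})(2-e^{-\phi})=1-2\epsilon$ once. Each $\mu=1$ gives the multipliers $1$ and $\beta^2$.

By rotating $e_1$ and varying the other rows within $\omega^\perp$, we obtain a manifold of rods of dimension $(k-1)+(k-1)(n-1)=(k-1)n$.

Suppose that $\epsilon<1/2$ and that (3) holds throughout the block (13). Then the multiplier $1$ has multiplicity $(k-1)n$, and all others lie inside the unit circle. The center manifold of the two-step map therefore consists of fixed points. By the reduction principle (Kuznetsov, 2004, Chapter 5), nearby orbits converge to points of it. So the rod is attracting under these two conditions.

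### B.4 Proof of Theorem 5

For $C=I$, equation (5) gives $b=(1+\epsilon)\omega$ and $v_\pm=a_\pm\omega$. Thus $h=1+\epsilon$ and $e^\phi+e^{-\phi}=1+h$. The two blocks (13) have common eigenvectors:

| Direction | Curvatures $\lambda_\pm$ | $\mu$ |
|---|---|---|
| $(1,\omega)$ | $3e^{\pm\phi}-h$ | $9-2(1+h)^2$ |
| $(1,-\omega)$ | $h-e^{\pm\phi}$ | $3-2h$ |
| $(0,y)$ with $y\perp\omega$ | $e^{\pm\phi}$ | $1-h$ |

For $1<h<h_\beta\le\sqrt5-1$, all three values lie in $(-\kappa^2,1)$. The principal rod is then attracting by Appendix B.3.

Now take any rod of the form (5). The direction $(1,\omega)$ remains a common eigenvector, because the other rows are orthogonal to $\omega$. Since $k<n$, some $y\neq0$ is orthogonal to all rows, and $(0,y)$ also remains a common eigenvector. For $h>h_\beta$, one of these two directions has $\mu<-\kappa^2$. Lemma 4 covers all remaining rods, and Appendix B.2 covers the fixed points. ∎

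### B.5 Proof of Proposition 6

**Part (a).** Every $\mu$ in the table is less than one. If $0<\mu<1$, its multipliers lie inside the unit circle. If $\mu\le0$, they are real and nonpositive. In both cases, Proposition 3 gives eigenvalues with negative real part.

**Part (b).** Rescale so that Nesterov's threshold equals $2$. The method becomes

$$w_{t+1}=\hat w_t-\tau\nabla L(\hat w_t),\qquad \hat w_t=(1+\beta)w_t-\beta w_{t-1},\qquad\tau=\frac{1+\beta}{1+2\beta}.$$

Substitution shows that any solution of (2) supplies the look-ahead points $\hat w_\pm$ of a 2-cycle. For each direction in the table, put $f_\pm=1-\tau\lambda_\pm$. The two-step characteristic polynomial is

$$\chi(\Lambda)=\Lambda^2-\big[(1+\beta)^2f_+f_--\beta(f_++f_-)\big]\Lambda+\beta^2f_+f_-.$$

Its roots lie inside the unit circle if $|\chi(0)|<1$ and $\chi(\pm1)>0$. First, $\chi(1)=(1+\beta)\tau(1-\mu)>0$.

Next, $f_++f_-=2f-\tau\epsilon$ and $f_+f_-=f^2-R$. In the order of the table, the pairs $(f,R)$ are

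$$\big(1-2\tau,\ \tau\epsilon+\tau^2(7\epsilon+2\epsilon^2)\big),\qquad\big(1,\ \tau\epsilon+\tau^2\epsilon\big),\qquad\big(1-\tau,\ \tau\epsilon\big).$$

For $\epsilon\le0.1$ we have $0\le R<1$, so $|\chi(0)|<1$. With $B=1+2\beta+2\beta^2$,

$$\chi(-1)\ge(1-\beta f)^2+(1+\beta)^2f^2-BR.$$

The functions $B\tau=\frac12[(1+\beta)(1+2\beta)+\tau]$ and $B\tau^2=\frac12[(1+\beta)^2+\tau^2]$ are convex in $\beta$. Checking the endpoints gives $B\tau\le10/3$ and $B\tau^2\le20/9$.

In the first two directions, the squares sum to at least $2$, while $BR\le1/3+8/5<2$. In the third, $0\le f\le1/3$, so the squares sum to at least $4/9$, while $BR\le1/3$. ∎

### B.6 Proof of Proposition 7

The loss (6) has the rod $w_\pm=e^{\pm\phi/2}e_1$, with $\mu=9-2(1+h)^2$ and $\mu=1-h$. In both models, a simple multiplier therefore crosses $-1$ transversally at $h_c=1+\kappa^2$. For $\beta\ge1/2$, all other multipliers are inside the unit circle there.

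We use the flip bifurcation theorem (Kuznetsov, 2004, Chapters 4–5). The nearby 4-cycles form a single curve $h=h_c+Ky^2+o(y^2)$, where $y$ is the coordinate along the critical direction. They are attracting if $K>0$ and unstable if $K<0$. We find the sign of $K$ by exhibiting the curve.

Let $y$ be the weight orthogonal to the target. We seek orbits on which it takes the values $y_0,y_1,-y_0,-y_1$, while the other coordinates have period two. Write the $y$-component of $w-\nabla L(w)$ at time $i$ as $f_iy_i$. Equation (1) requires

$$\kappa y_1=f_0y_0,\qquad-\kappa y_0=f_1y_1.$$

These equations hold if $f_0>0$, $f_0f_1=-\kappa^2$ and $y_i=\sqrt{Y|f_{1-i}|}$ for some $Y\ge0$.

**Part (a).** Here $L=\frac12(uv-h)^2+\frac12u^2y^2$ and $f_i=1-u_i^2$. The remaining equations are

$$v_{1-i}=f_iv_i+hu_i,\qquad u_{1-i}=u_i(1-v_i^2-y_i^2)+hv_i.$$

For $p\in(0,1]$, put $\vartheta=(1-p)/(1+p)$ and $\tau=(1+\kappa^2\vartheta)^{-1/2}$. Set

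$$u_1\pm u_0=\sqrt{(1\pm p)^2+\kappa^2},\qquad v_i=\tau(u_{1-i}+f_{1-i}u_i),$$

$$h=(1+\kappa^2)\tau,\qquad Y=\tau^2\vartheta\,(u_1^2-u_0^2).$$

Then $u_0u_1=p$ and $f_0f_1=-\kappa^2$, and the $v$-equations follow. Using $h-u_0v_0=\tau u_1(u_1-u_0)$, the first $u$-equation becomes

$$u_0y_0^2=(u_1-u_0)(\tau u_1v_0-1)=-\tau^2\vartheta f_1(u_1-u_0)(1+p-f_0).$$

This holds because $1+p-f_0=u_0(u_0+u_1)$. The second $u$-equation is symmetric. As $p\uparrow1$, both $Y$ and $h_c-h$ are positive and of exact order $\vartheta$. Hence $K<0$.

**Part (b).** Write $w=(x,y)$, so that $f_i=1-x_i^2-y_i^2$. The remaining equations are $x_{1-i}=(f_i+h)x_i$. Define $f_0>0>f_1$ by

$$f_0f_1=-\kappa^2,\qquad f_0+f_1=(1+\kappa^2-h^2)/h.$$

Then $(f_0+h)(f_1+h)=1$, so $x_i=\sqrt{X(f_{1-i}+h)}$ solves the remaining equations. The two conditions $f_i=1-x_i^2-y_i^2$ are linear in $(X,Y)$, with solution

$$Y=\frac{(f_0-f_1)(h-1-\kappa^2)}{h\,(h^2-1+\kappa^2)},\qquad X=1-Y\,\frac{f_0+f_1}{f_0-f_1}.$$

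As $h\downarrow h_c$, $Y$ is positive and of exact order $h-h_c$. Hence $K>0$. ∎

## Appendix C: Resonance for General Data

Throughout, $\gamma_i=pc_i$ are the eigenvalues of $\Gamma$, and vectors are written in its eigenbasis.

### C.1 Proof of Theorem 8

The hypothesis gives $h>1$, so the fixed points are unstable. Suppose that some rod is not unstable. It then has the form (5).

Restrict $Q^\pm_\tau$ to the $V$-coordinates. The restriction splits into $kn$ blocks

$$\begin{pmatrix}f_-&\tau\\ \tau&\pm f_+\end{pmatrix}.$$

Outside the first row of $V$, we have $f_\pm=1$. In the first row,

$$f_\pm=1-\gamma_ie^{\pm\phi},\qquad f_+f_-=1-(2+\epsilon)\gamma_i+\gamma_i^2.$$

Recall that $d=kn+k$.

**Step 1: The rod is short.** Each block of $Q^-_\kappa$ is nonzero and has nonnegative trace, so it has a positive eigenvalue. It has two if $f_+f_-<-\kappa^2$. By Lemmas 10 and 1, this happens for at most $k$ indices $i$.

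Since $\omega^\top\Gamma^{-1}\omega=1$, we have $\gamma_n\le1\le\gamma_1$. Hence some $k+1$ consecutive eigenvalues lie in $[1/g,g]$. One of them, say $\gamma$, satisfies $f_+f_-\ge-\kappa^2$. This gives

$$2+\epsilon\le\gamma+\frac{1+\kappa^2}{\gamma}\le g+\frac1g+g\kappa^2.$$

**Step 2: The first layer is not too sharp.** For $\tau>1$, each block of $Q^+_\tau$ has a negative eigenvalue, because $f_\pm\le1$. It has two if $f_+f_->\tau^2$. Letting $\tau\downarrow1$, Lemmas 10 and 1 show that at most $k$ indices have $\gamma_i>2+\epsilon$. Therefore $\gamma_1\le g\gamma_{k+1}\le g(2+\epsilon)$.

**Step 3: A flat minimum exists.** Let $t'>t$. By Step 1, $t'>(2g-1)(2+\epsilon)$. Step 2 then gives $|2+\epsilon-\gamma_i|<t'-\gamma_i$ for all $i$. Insert (5) into (12) with $T=t'/p$:

$$4h^2\le t'^2\sum_i\frac{\omega_i^2}{\gamma_i}\,\frac{(2+\epsilon-\gamma_i)^2}{t'-\gamma_i}\le t'^2\sum_i\frac{\omega_i^2}{\gamma_i}(t'-\gamma_i)=t'^2(t'-1).$$

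Letting $t'\downarrow t$ contradicts the hypothesis. ∎

### C.2 The Length of a Principal Rod

In this subsection we keep the original units, so the first equation of (5) reads $\alpha Cb=(2+\epsilon-\Gamma)\omega$. For $T>c_1$, define

$$F_j=\sum_i\frac{c_i^jb_i^2}{(T-c_i)^2},\qquad\omega=\frac{C(T-C)^{-1}b}{\sqrt{F_2}},\qquad p=\frac{F_1}{F_2},\qquad\epsilon=pT-2.\tag{14}$$

When $\epsilon>0$, these define a principal rod for the step $\alpha=p/\sqrt{F_2}$.

**Lemma 11.** *Suppose that $b_1\neq0$. Then $\epsilon$ is strictly increasing in $T$. Every $h>1$ is attained by a rod (14) with $0<\epsilon\le h-1$.*

*Proof.* The number $1/p$ is the mean of the $c_i$ under weights proportional to $c_ib_i^2/(T-c_i)^2$. Its derivative in $T$ is the covariance of $c_i$ with $-2/(T-c_i)$, which is nonpositive. So $p$ is nondecreasing, and $\epsilon$ increases strictly from $-1$ to $\infty$. Let $T_0$ be its zero.

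Since $\Psi=T^2(TF_1-F_2)$, we find

$$\alpha^2\Psi=(2+\epsilon)^2(1+\epsilon),\qquad\frac{d\log\Psi}{d\log T}=\frac{\epsilon}{1+\epsilon}.$$

Hence $S^2=\Psi(T_0)$. Monotonicity of $p$ gives $d\log T\le d\epsilon/(2+\epsilon)$. For $T>T_0$, it follows that

$$\log\frac{\Psi(T)}{S^2}\le\int_0^\epsilon\frac{x\,dx}{(1+x)(2+x)}=\log\frac{(1+\epsilon/2)^2}{1+\epsilon}.$$

Therefore $h=\alpha S/2\ge1+\epsilon$. As a function of $T$, $h$ is continuous, equals one at $T_0$, and tends to infinity. ∎

### C.3 A Dimension-Free Stability Bound

**Lemma 12.** *For each $\sigma\in(0,1)$ there are $K,s_0>0$ with the following property. Let $\ell\in(0,1]$. Suppose that the spectrum of $\Gamma$ lies in $[\sigma,2-\sigma]$ and that*

$$\sum_{i:\,|\gamma_i-\lambda|\le\ell}\omega_i^2\ge\sigma\ell^{3/2}\qquad\text{for all }\lambda\in[\gamma_n,\gamma_1].\tag{15}$$

*If $s=\sinh\phi\le\min\{s_0,\ell\}$, then every $\xi$ belonging to the block (13) satisfies*

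$$|\operatorname{Re}\xi|<1,\qquad|\operatorname{Im}\xi|\le s\,(1+K\ell^{1/4})\sqrt{1-(\operatorname{Re}\xi)^2}.$$

*Proof.* All implied constants depend only on $\sigma$. For the block (13), we have $\bar H=H_*+(\cosh\phi-1)P$ and $\tilde H=sE$, where

$$H_*=\begin{pmatrix}1+q&\omega^\top(2-\Gamma)\\(2-\Gamma)\omega&\Gamma\end{pmatrix},\quad P=\begin{pmatrix}1+q&0\\0&\Gamma\end{pmatrix},\quad E=\begin{pmatrix}1-q&2\omega^\top\\2\omega&\Gamma\end{pmatrix}.$$

Define $x_0=(1,\omega-2\Gamma^{-1}\omega)$, $y_0=(1,\omega)$ and $y_1=(0,\omega+2\Gamma^{-1}\omega)$. Using $\omega^\top\Gamma^{-1}\omega=1$, we obtain

$$H_*x_0=0,\qquad H_*y_0=2y_0,\qquad H_*y_1=Ey_0.\tag{16}$$

By interlacing, the other eigenvalues of $H_*$ lie in $[\gamma_n,\gamma_1]$. The matrix (8) is

$$\mathcal G=\begin{pmatrix}I-H_*&0\\0&H_*-I\end{pmatrix}+s\begin{pmatrix}0&-E\\E&0\end{pmatrix}+\frac{s^2}2\begin{pmatrix}-P&0\\0&P\end{pmatrix}+O(s^4).$$

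Its leading term is symmetric. So each $\xi$ lies within $O(s)$ of $\pm1$ or of the interval $[-1+\sigma,1-\sigma]$.

*Eigenvalues near $\pm1$.* The spectrum is symmetric under $\xi\mapsto-\xi$, so we consider $+1$. The unperturbed eigenspace is spanned by $(x_0,0)$ and $(0,y_0)$. The compression of the first-order term to it vanishes, since (16) gives $x_0^\top Ey_0=0$.

Take the Schur complement onto this eigenspace. It shows that $\xi$ is an eigenvalue of $I-s^2\operatorname{diag}(d_1,d_2)+O(s^3)$, where

$$d_1=\frac{\frac12x_0^\top Px_0+x_0^\top E(2-H_*)^\dagger Ex_0}{\|x_0\|^2}\ge\frac\sigma2,$$

$$d_2=\frac{y_0^\top EH_*^\dagger Ey_0-\frac12y_0^\top Py_0}{\|y_0\|^2}=\frac{(9+q)-(1+q)}2=4 .$$

Here $\dagger$ denotes the pseudoinverse, and we used $y_0^\top EH_*^\dagger Ey_0=y_1^\top Ey_0=9+q$. For small $s$, it follows that $1-\operatorname{Re}\xi\ge\sigma s^2/4$ and $\operatorname{Im}\xi=O(s^3)$. Both claims follow.

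*The remaining eigenvalues.* Here $1-(\operatorname{Re}\xi)^2$ is bounded below, so we need only consider nonreal $\xi$. By (9), there is an eigenvector $(x,y)$ with $\|x\|=\|y\|=1$ and $|\operatorname{Im}\xi|\le s|x^*Ey|$. With $\lambda=1-\operatorname{Re}\xi$,

$$H_*x=\lambda x+O(s),\qquad H_*y=(2-\lambda)y+O(s).$$

In particular, $\lambda$ and $2-\lambda$ lie within $O(s)$ of $[\gamma_n,\gamma_1]$. Writing $x=(x_u,x_v)$, we have

$$x_u(2-\Gamma)\omega+(\Gamma-\lambda)x_v=O(s).$$

Project this onto the window in (15) centered at the point of $[\gamma_n,\gamma_1]$ nearest to $\lambda$. We get $|x_u|\,\sigma^{3/2}\ell^{3/4}\le\ell+O(s)$, so $x_u=O(\ell^{1/4})$. In the same way, $y_u=O(\ell^{1/4})$.

The lower right block of $E-H_*$ is zero, and $H_*\succeq0$. By Cauchy–Schwarz,

$$|x^*Ey|\le|x^*H_*y|+O(\ell^{1/4})\le\sqrt{\lambda(2-\lambda)}+O(\ell^{1/4}).$$

Since $\lambda(2-\lambda)=1-(\operatorname{Re}\xi)^2$, this completes the proof. ∎

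### C.4 Proof of Theorem 9

We use two classical facts, with convergence in probability.

1. The empirical distribution of the $c_i$ converges to a law supported on $[c_-,c_+]$, where $c_\pm=(1\pm\varrho^{-1/2})^2$. Its density is proportional to $\sqrt{(c_+-c)(c-c_-)}/c$ (Marchenko and Pastur, 1967).
2. The extreme eigenvalues converge to $c_\pm$ (Bai and Yin, 1993).

By rotation invariance, the coordinates $(b_i)$ may be taken uniform on the sphere and independent of the eigenvalues. Hence $b_1\ne0$ almost surely, and $\sum_ib_i^2\delta_{c_i}$ has the same limit law. This law is continuous, so both measures converge uniformly over intervals.

**Part (b).** The interval $(c_{j+k},c_j)$ contains $o(n)$ eigenvalues. The limit density is positive inside its support, so the lengths of these intervals tend to zero uniformly in $j$. Since $c_->0$, we get $g\to1$. Now apply Theorem 8 and (7). The convergence of the bound is uniform over $\kappa\in[0,1]$.

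**Part (a).** Take the rod of Lemma 11, so that $\epsilon\le h-1\le\epsilon_0$. We verify the hypotheses of Lemma 12.

Under the limit law, $F_1$ and $F_2$ diverge as $T\downarrow c_+$, and their ratio $p$ tends to $1/c_+$. We can therefore fix $T_1>c_+$ at which the limit of $\epsilon(T_1)$ is negative. By monotonicity, with probability tending to one, every rod (14) has $T>T_1$. Moreover,

$$\gamma_1=\frac{(2+\epsilon)c_1}{T},\qquad\gamma_n\ge\frac{c_n}{c_1},\qquad\omega_i^2\ge\Big(\frac{c_n}{c_1}\Big)^2\Big(1-\frac{c_1}{T}\Big)^2b_i^2.$$

For small $\epsilon_0$, the first two relations keep the spectrum of $\Gamma$ away from $0$ and $2$. An interval of radius $\ell/p$ centered in $[c_-,c_+]$ has limit mass at least a constant times $\ell^{3/2}$, so the third relation gives (15).

Thus there is $\sigma=\sigma(\varrho)>0$ such that, for each fixed $\ell$, both hypotheses hold for all of these rods with probability tending to one.

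Choose $\ell$, and then decrease $\epsilon_0$, so that $s\le\min\{s_0,\ell\}$ and

$$(1-\theta)(1+\epsilon_0/4)(1+K\ell^{1/4})^2<1.$$

We have $s^2=\epsilon(1+\epsilon/4)$ and $\epsilon\le(1-\theta)\kappa^2$. Hence $s(1+K\ell^{1/4})<\kappa$, and Lemma 12 gives (3) throughout the block (13). Taking $\epsilon_0<1/2$, Appendix B.3 shows that the rod is attracting. ∎
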